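# Equalized Odds as Demographic Parity: A Short Proof of the Impossibility Theorem for Stereotype Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is audited for stereotypes may be asked to meet several fairness requirements at once. Livni Navon, Reingold and Shen (2025) proved that two of them conflict. If the outcome is somewhat unpredictable and is correlated with a stereotype, then no predictor is approximately multiaccurate for that stereotype while also approximately satisfying equalized odds. We give a short, self-contained proof with the original hypotheses and constants. Subtracting a suitable multiple of the outcome from the predictor turns equalized odds into demographic parity, and the theorem follows by adding two inequalities. A four-point example shows that the theorem's constant $1/30$ is optimal.

## 1 Introduction

Work on algorithmic fairness offers several ways to judge a predictor. Multiaccuracy asks that its errors average out on each protected group (Hébert-Johnson et al., 2018; Kim et al., 2019). Equalized odds asks that people with the same outcome be treated alike across groups (Hardt et al., 2016). Livni Navon et al. (2025) carry both notions over to *stereotype predictors*, which replace group membership with a score in $[0,1]$, such as how typically male a biography sounds. Their main theorem (Theorem 5.7 there) is a quantitative incompatibility between the two notions.

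Their proof splits the covariance of the predictor and the stereotype over the two outcome classes. Because the classes have different means, a signed sum of four products is left over. Most of the proof evaluates this sum, using the Bayes-optimal predictor and an auxiliary change-of-measure claim. Our approach is to align the predictor's class means first, so that nothing is left over.

### 1.1 Our Contributions

**A Short Proof:** We prove the theorem at full strength from the definition of covariance (Theorem 4.1). The proof uses no auxiliary lemma, no Bayes-optimal predictor, and no law of total covariance.

**An Optimal Constant:** We show that the short argument loses nothing: the theorem is false if $1/30$ is replaced by any larger number (Claim 4.2).

## 2 Related Work

**Impossibility for Two Groups** Kleinberg et al. (2016) and Chouldechova (2017) showed that calibration conflicts with equal error rates when base rates differ. Pleiss et al. (2017) gave a geometric proof, and Miconi (2017) and Stewart et al. (2024) obtained the conflict from conditions on group averages alone. Smola & Smola (2026) derive several of these results briefly by applying total expectation within each group. These works concern discrete groups, whereas the theorem here has a real-valued stereotype and additive slack in every condition.

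**Covariance Identities** The closest recent work is the accounting identity of Elzayn & Goldin (2026), proved by two applications of the law of total covariance. It assumes a binary group and an exactly calibrated score, neither of which is available here. The law of total covariance can also be used to shorten the proof of Livni Navon et al. (2025), and Section 5 compares that route with ours.

**Partial Correlation** Removing the linear effect of one variable from another is the classical construction behind partial correlation. Darlington (1971) used partial correlations to define and compare notions of test fairness. Woodworth et al. (2017) relax equalized odds to *equalized correlations*, which in our notation is the condition $\operatorname{Cov}(p-\lambda y,p_g)=0$ with $\lambda$ as in Section 4.1. They also mention vanishing conditional covariance as an intermediate notion. The residual $p-\lambda y$ is therefore not new. Our contribution is to use it to prove this theorem.

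## 3 Preliminaries

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathcal X\times\{0,1\}$, consisting of an individual and an outcome. Every probability and moment below refers to $\mathcal D$. A *predictor* is a function $p:\mathcal X\to[0,1]$, and we write $p$ for the random variable $p(x)$. Since $y$ is binary, $\operatorname{Var}(y)=\mathbb E[y]-\mathbb E[y]^2$.

A *stereotype predictor* for a group $g:\mathcal X\to\{0,1\}$ is a predictor $p_g$ for which $\Pr[g=1\mid p_g=r]$ increases with $r$. Our proof of the theorem uses only that $p_g$ takes values in $[0,1]$. In this framework, *demographic parity* asks that the unconditional covariance of a score with $p_g$ be small.

## 4 Impossibility for Stereotype Predictors

### 4.1 Why Do Multiaccuracy and Equalized Odds Conflict?

**Theorem 4.1** (Livni Navon et al., 2025, Theorem 5.7). *Suppose that $\operatorname{Cov}(y,p')\le\frac9{10}\operatorname{Var}(y)$ for all predictors $p'$. Let $p_g:\mathcal X\to[0,1]$ have $\operatorname{Cov}(y,p_g)\ge\beta$, and let $\alpha<\beta/30$. Then every predictor $p$ violates at least one of the following conditions.*

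1. *Multiaccuracy: $\;|\mathbb E[p_g(y-p)]|\le\alpha$ and $|\mathbb E[y-p]|\le\alpha$.*
2. *Equalized odds: $\;\operatorname{Cov}(p,p_g\mid y=b)\le\alpha$ for both $b\in\{0,1\}$.*

The idea is to lower the score of every positive individual by the amount $\lambda$ that gives the two outcome classes the same mean. Unpredictability says that $\lambda\le\frac9{10}$. The shift changes no covariance inside a class, so equalized odds for $p$ yields demographic parity for $p-\lambda y$. Multiaccuracy yields demographic parity for $y-p$. These two scores add up to $(1-\lambda)y$, which is too correlated with the stereotype for both bounds to hold. The full proof is in Appendix A.1.

> Multiaccuracy and equalized odds each bound the covariance of one score with the stereotype. The two scores sum to at least a tenth of the outcome.

### 4.2 Can the Constant Be Improved?

It cannot, even on a domain with four points. The proof is in Appendix A.2.

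**Claim 4.2.** *For every $\varepsilon\in(0,1]$ there are a distribution $\mathcal D$ meeting the unpredictability assumption of Theorem 4.1, a stereotype predictor $p_g$ with $\beta:=\operatorname{Cov}(y,p_g)>0$, and a predictor $p$ that satisfies Conditions 1 and 2 with $\alpha=(1+\varepsilon)\beta/30$.*

## 5 Discussion

**What Is Simpler** The original proof rests on the identity

$$\operatorname{Cov}(p,p_g)=\mathbb E\big[\operatorname{Cov}(p,p_g\mid y)\big]+\frac{\operatorname{Cov}(y,p)\operatorname{Cov}(y,p_g)}{\operatorname{Var}(y)},$$

which is Equation (10) of Livni Navon et al. (2025). Their derivation can be shortened by quoting the law of total covariance. One must then still evaluate the between-class term $\operatorname{Cov}(\mathbb E[p\mid y],\mathbb E[p_g\mid y])$ and convert the class means of both $p$ and $p_g$ into covariances with $y$.

Our proof has no between-class term, and the class means of $p_g$ never appear. The underlying algebra agrees, since the averaging step in Appendix A.1 rearranges to the identity above. The saving is that this step is immediate for a score whose two class means coincide. The remaining step, which turns multiaccuracy into a covariance bound, is the same one-line estimate as in the original.

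## 6 Conclusion

After a shift of the positive class, the impossibility theorem for stereotype predictors reduces to linearity of covariance, and this argument gives the optimal constant.

**Limitations and Future Work** The proof needs a binary outcome. With three or more outcome values, a score can be uncorrelated with $y$ and still have different class means. Elzayn & Goldin (2026) give examples in which the analogous two-group impossibility fails for a real-valued outcome. It would be useful to know which extra assumptions restore it for stereotype predictors.

## References

A. Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 2017.

R. B. Darlington. Another look at "cultural fairness". *Journal of Educational Measurement*, 1971.

H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.

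M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

M. P. Kim, A. Ghorbani, and J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. *AIES*, 2019.

J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. arXiv:1609.05807, 2016.

I. Livni Navon, O. Reingold, and J. H. Shen. Fairness with respect to stereotype predictors: Impossibilities and best practices. *TMLR*, 2025.

T. Miconi. The impossibility of "fairness": A generalized impossibility result for decisions. arXiv:1707.01195, 2017.

G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

D. M. Smola and A. Smola. The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

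R. Stewart, B. Eva, S. Slank, and R. Stern. An impossibility theorem for base rate tracking and equalized odds. *Analysis*, 2024.

B. Woodworth, S. Gunasekar, M. I. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017. arXiv:1702.06081.

## A Proofs

### A.1 Multiaccuracy and Equalized Odds

*Proof of Theorem 4.1.* Suppose $p$ satisfies both conditions. Then $\beta>30\alpha\ge0$, so $y$ is not constant. Set

$$\lambda=\frac{\operatorname{Cov}(y,p)}{\operatorname{Var}(y)}\le\frac9{10},\qquad q=p-\lambda y .$$

Since $q$ is uncorrelated with the binary variable $y$, its mean on each class $\{y=b\}$ is $\mathbb E[q]$. On each class it differs from $p$ by a constant, so Condition 2 gives

$$\mathbb E\big[(q-\mathbb E[q])\,p_g\;\big|\;y=b\big]=\operatorname{Cov}(p,p_g\mid y=b)\le\alpha .$$

Averaging over $b$ gives $\operatorname{Cov}(q,p_g)\le\alpha$. Condition 1 and $0\le p_g\le1$ give

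$$\operatorname{Cov}(y-p,p_g)=\mathbb E[p_g(y-p)]-\mathbb E[p_g]\,\mathbb E[y-p]\le2\alpha .$$

As $q+(y-p)=(1-\lambda)y$, adding the two bounds yields

$$\beta/10\le(1-\lambda)\operatorname{Cov}(y,p_g)\le3\alpha,$$

which contradicts $\alpha<\beta/30$. $\square$

### A.2 Optimality of the Constant

*Proof of Claim 4.2.* Let $y$ be a fair coin, and let $x=(u,g)\in\{0,1\}^2$ have the following conditional distribution.

| $(u,g)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| given $y=0$ | 0.91 | 0.04 | 0.04 | 0.01 |
| given $y=1$ | 0.01 | 0.04 | 0.04 | 0.91 |

The unpredictability assumption holds, because every predictor $p'$ has

$$\operatorname{Cov}(y,p')=\tfrac14\big(\mathbb E[p'\mid y=1]-\mathbb E[p'\mid y=0]\big)=\tfrac14\cdot\tfrac9{10}\big(p'(1,1)-p'(0,0)\big)\le\tfrac9{10}\operatorname{Var}(y).$$

The table also gives $\mathbb E[u]=\mathbb E[g]=\frac12$ and

$$\operatorname{Cov}(y,g)=0.225,\qquad\operatorname{Cov}(u,g)=0.21,\qquad\operatorname{Cov}(u,g\mid y=b)=0.0075\quad(b=0,1).$$

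Put $\delta=0.0075\,\varepsilon$, and define

$$p_g=1-\varepsilon+\varepsilon g,\qquad p=2\delta+(1-2\delta)u .$$

Both take values in $[0,1]$, and $p_g$ is a stereotype predictor for $g$. We have $\beta=\operatorname{Cov}(y,p_g)=30\delta$, so $\alpha=(1+\varepsilon)\delta$.

Condition 2 holds because $\operatorname{Cov}(p,p_g\mid y=b)=(1-2\delta)\delta\in[0,\alpha]$. Condition 1 holds because $\mathbb E[y-p]=-\delta$ and

$$\begin{aligned}
\mathbb E[p_g(y-p)]&=\operatorname{Cov}(y,p_g)-\operatorname{Cov}(p,p_g)+\mathbb E[p_g]\,\mathbb E[y-p]\\
&=30\delta-28\delta(1-2\delta)-(1-\varepsilon/2)\delta\\
&=(1+0.92\,\varepsilon)\delta\in[0,\alpha].\qquad\square
\end{aligned}$$
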